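# Sharp extension theorems for Lipschitz quasimonotone operators on convex bodies

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Subgradient extragradient methods evaluate the operator outside the feasible set, and their analysis commonly assumes that it is Lipschitz continuous and quasimonotone on the whole Hilbert space. We ask whether an operator with these properties on a convex body can be extended so as to keep them. In dimension at least three, every convex body carries a counterexample. If the boundary contains a segment, even a continuous quasimonotone extension may fail to exist. On a body that is uniformly convex of power type $p\ge2$, we construct a quasimonotone extension that is $1/p$-Hölder on bounded sets. On any convex body, an $L$-Lipschitz, $\rho$-strongly pseudomonotone operator with $\rho\le L$ has a quasimonotone extension with Lipschitz constant $O(L^2/\rho)$. In dimension at least three, the exponent $1/p$ and the order $L^2/\rho$ are optimal for these classes.

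*2020 Mathematics Subject Classification.* 47H05, 47J20, 54C20.

*Key words and phrases.* Variational inequality problem; quasimonotone operator; extension; uniformly convex set; Hilbert space.

## 1. INTRODUCTION

Variational inequalities describe optimality and equilibrium under constraints. Given a closed convex set $\mathbb K$ in a real Hilbert space $\mathbb H$ and an operator $\mathbb G$, one seeks $q\in\mathbb K$ with
$$\langle \mathbb Gq,y-q\rangle\ge0\quad\forall\,y\in\mathbb K.\tag{1.1}$$
The dual problem asks for $q\in\mathbb K$ with
$$\langle \mathbb Gy,y-q\rangle\ge0\quad\forall\,y\in\mathbb K.\tag{1.2}$$
Their solution sets $\mathbb Z$ and $\mathbb Z_{\mathbb D}$ depend only on the values of $\mathbb G$ on $\mathbb K$.

The methods of Censor *et al.* [3] and Tseng [14], however, leave $\mathbb K$. Abass, Ofem and Aphane [1] recently combined the first of these with a golden ratio step. Like Liu and Yang [9], they assume that $\mathbb G$ is Lipschitz continuous and quasimonotone on all of $\mathbb H$; these are their conditions (A2) and (A4). Their two test problems behave differently in this respect. In the first, the function $v^2$ on $[-1,1]$ is continued by hand so that both conditions hold. The second is a polynomial operator on a cube, whose formula satisfies neither condition on the whole space. This suggests a question.

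*Can a Lipschitz quasimonotone operator on $\mathbb K$ always be extended so that (A2) and (A4) hold? If not, how much continuity can a quasimonotone extension keep?*

The classical theorems do not answer it. Kirszbraun's theorem [8] preserves the Lipschitz constant but not monotonicity. Those of Minty [10] and Debrunner and Flor [6] preserve monotonicity but give no continuity. Ryu *et al.* [12] showed that finite monotone Lipschitz data need not extend with the same constants. For strongly monotone Lipschitz operators, Robinson's normal map [11] with a suitable parameter is a monotone extension; see Zhao and Li [16].

The closest work we know is that of De Bernardi and Veselý on quasiconvex *functions*. They proved that uniformly continuous ones extend from uniformly convex sets [4], and that in dimension at least two every convex body carries a Lipschitz one with no Lipschitz quasiconvex extension [5]. These results control function values rather than gradients. Moreover, a general quasimonotone operator has no potential whose sublevel sets could be extended.

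By a *convex body* we mean a closed convex set, different from $\mathbb H$, with nonempty interior. For Lipschitz quasimonotone operators on such sets, our contributions are the following.

1. If $\mathbb K$ is uniformly convex of power type $p$, there is a quasimonotone extension that is $1/p$-Hölder on bounded sets, with constants independent of the dimension. The operator may have zeros (Theorem 3.6).
2. A Lipschitz quasimonotone extension exists for strongly pseudomonotone operators on any convex body (Theorem 3.7). When $p=2$, it also exists for operators that have a Lipschitz derivative and are bounded away from zero (Theorem 3.8).
3. If $\dim\mathbb H\ge3$, the first question has a negative answer on every convex body, even for monotone operators without zeros. The exponent in Theorem 3.6 and the order of the constant in Theorem 3.7 cannot be improved in general (Theorem 3.10).

Section 2 collects facts about projections. Section 3 contains the construction and the lower bounds. Section 4 gives two examples, and Section 5 returns to the method of [1].

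## 2. PRELIMINARIES

For a nonempty closed convex set $S$, let $P_S$ be the metric projection, $Q_S=I-P_S$ and $d_S(x)=\|Q_Sx\|$. The subscript is omitted when $S=\mathbb K$.

We work along lines $x_t=x+t\theta$ with $\|\theta\|=1$, and a dot denotes differentiation in $t$. Locally Lipschitz curves in $\mathbb H$ are differentiable almost everywhere and are the integrals of their derivatives. Relations involving derivatives are understood almost everywhere.

**Definition 2.1.** An operator $F$ is called, on a given set,

1. *monotone* if $\langle Fy-Fx,y-x\rangle\ge0$;
2. *quasimonotone* if $\langle Fx,y-x\rangle>0$ implies $\langle Fy,y-x\rangle\ge0$;
3. *$\rho$-strongly pseudomonotone*, where $\rho>0$, if $\langle Fx,y-x\rangle\ge0$ implies $\langle Fy,y-x\rangle\ge\rho\|y-x\|^2$,

for all $x,y$ in that set.

Thus quasimonotonicity fails exactly when the set contains points $x$ and $y=x_\ell$, with $\ell>0$, such that $f(t)=\langle Fx_t,\theta\rangle$ satisfies $f(0)>0>f(\ell)$.

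We use uniform convexity of power type in the following form.

**Definition 2.2.** Let $p\ge2$ and $R>0$. A closed convex set $S$ is *$(p,R)$-convex* if
$$\langle\nu,a-b\rangle\ge R^{1-p}\|a-b\|^p\tag{2.3}$$
for all $a,b\in S$ and every unit outer normal $\nu$ to $S$ at $a$.

A $(p,R)$-convex body is bounded. The next lemma is standard; for part (ii) compare Vial [15].

**Lemma 2.3.** *Along any line the following hold.*

(i) *$\|\dot P_S\|\le1$ and $\|\dot Q_S\|^2\le\langle\dot Q_S,\theta\rangle\le1$. Where $d_S>0$, we have $\dot d_S=\langle Q_S,\theta\rangle/d_S$ and $|\dot d_S|\le\|\dot Q_S\|$.*

(ii) *If $S$ is $(2,2r)$-convex, then $\langle\dot Q_S,\theta\rangle\ge d_S/(r+d_S)$. Every nonempty intersection of closed balls of radius $r$ is $(2,2r)$-convex.*

(iii) *Let $\psi$ be continuous, increasing and concave on $[0,\infty)$, and $C^1$ on $(0,\infty)$, with $\psi(0)=0$. Put $U=\psi(d_S)Q_S/d_S$ outside $S$ and $U=0$ on $S$. Where $d_S>0$,*
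$$\|\dot U\|\le\psi(d_S)/d_S,\qquad\langle\dot U,\theta\rangle\ge\psi'(d_S)\langle\dot Q_S,\theta\rangle.$$

*Proof.* (i) Use $\dot P_S+\dot Q_S=\theta$, $\langle\dot P_S,\dot Q_S\rangle\ge0$ and $\nabla(d_S^2/2)=Q_S$.

(ii) Applying (2.3) at the projections of two nearby points gives $\langle\dot Q_S,\dot P_S\rangle\ge(d_S/r)\|\dot P_S\|^2$. Since $\|\dot P_S\|+\|\dot Q_S\|\ge1$,
$$\langle\dot Q_S,\theta\rangle\ge\|\dot Q_S\|^2+\frac{d_S}r\|\dot P_S\|^2\ge\frac{d_S}{r+d_S}.$$
Next, a ball of radius $r$ containing $a$ and $b$ contains
$$a+t(b-a)+\frac{t(1-t)}{2r}\|a-b\|^2\nu$$
for every unit vector $\nu$ and $t\in[0,1]$. Take $\nu$ normal at $a$ to the intersection, apply the normal inequality to this point, and let $t\downarrow0$. This gives (2.3).

(iii) Concavity gives $0\le\psi'(u)\le\psi(u)/u$. Hence the derivative of $z\mapsto\psi(\|z\|)z/\|z\|$ has norm at most $\psi(\|z\|)/\|z\|$. Also,
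$$\langle\dot U,\theta\rangle=\psi'(d_S)\langle\dot Q_S,\theta\rangle+\Big(\frac{\psi(d_S)}{d_S}-\psi'(d_S)\Big)\big(\langle\dot Q_S,\theta\rangle-\dot d_S^{\,2}\big),$$
and the last term is nonnegative by (i). □

**Lemma 2.4.** [13] *If $A\subset\mathbb H$ is nonempty and closed, then the points having a nearest point in $A$ are dense in $\mathbb H$.*

## 3. MAIN RESULT

Our standing hypotheses concern only the feasible set.

**Assumption 3.1.**

(B1) $\mathbb K\subset\mathbb H$ is a convex body.

(B2) $\mathbb G:\mathbb K\to\mathbb H$ is $L$-Lipschitz continuous, with $L>0$.

(B3) $\mathbb G$ is quasimonotone on $\mathbb K$.

When $\mathbb G$ is assumed $\rho$-strongly pseudomonotone, we take $\rho\le L$, decreasing $\rho$ if necessary. Otherwise we put $\rho=0$.

**Construction 3.2.** *Extension by correction and cutoff.*

**Initialization:** Choose $W:\mathbb H\to\mathbb H$ and $w:\mathbb H\to[0,\infty)$, both zero on $\mathbb K$, with $\|Wx\|\le\Gamma w(x)$ for a constant $\Gamma$.

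**Step 1:** Put $Fx=\mathbb GPx+Wx$ and $\Omega=\{x:\|\mathbb GPx\|>w(x)\}$.

**Step 2:** Define
$$\widetilde{\mathbb G}x=\begin{cases}\Big(1-\dfrac{w(x)}{\|\mathbb GPx\|}\Big)Fx,&x\in\Omega,\\[2mm]0,&x\notin\Omega.\end{cases}\tag{3.4}$$

When $W$ is a multiple of $Q$, Step 1 gives the normal map of [11]. Adding a convex correction that vanishes on the given set is also a known device for extending convex functions; see [2].

### 3.1. Extension analysis

**Lemma 3.3.** *The operator $\widetilde{\mathbb G}$ extends $\mathbb G$. It is quasimonotone on $\mathbb H$ whenever $F$ is quasimonotone on $\Omega$. If $\Delta$ denotes the difference of values at two points, then*
$$\|\Delta\widetilde{\mathbb G}\|\le(1+\Gamma)\big(2\|\Delta(\mathbb GP)\|+|\Delta w|\big)+\|\Delta(\mathbb GP)\|+\|\Delta W\|.\tag{3.5}$$

*Proof.* The first two claims are immediate from (3.4). Write $\widetilde{\mathbb G}=\chi F$, where $0\le\chi\le1$ and $\chi\|\mathbb GP\|=(\|\mathbb GP\|-w)_+$. For (3.5) we may assume that one of the two points, say $x$, lies in $\Omega$. Call the other $y$. Then
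$$\|Fx\|\le(1+\Gamma)\|\mathbb GPx\|,\qquad\|\mathbb GPx\|\,|\Delta\chi|\le2\|\Delta(\mathbb GP)\|+|\Delta w|.$$
Now use $\Delta\widetilde{\mathbb G}=(\Delta\chi)Fx+\chi(y)\Delta F$. □

Along a line we write
$$a(t)=Px_t,\qquad g(t)=\mathbb Ga(t),\qquad f(t)=\langle Fx_t,\theta\rangle.$$
The next lemma rests on a quantitative form of the first-order condition for quasimonotonicity in [7].

**Lemma 3.4.** *Suppose that Assumption 3.1 holds. Wherever $g\ne0$ and the derivatives of $a$, $g$ and $Wx_t$ exist,*
$$\dot f\ge\rho+\langle\dot W,\theta\rangle-6L\|\dot Q\|-\frac{3L}{\|g\|}\big(|\langle W,\theta\rangle|+|f|\big).\tag{3.6}$$

*Proof.* Let $z\in\operatorname{int}\mathbb K$ with $\mathbb Gz\neq0$, and let $h$ be a unit vector. Put $e=\mathbb Gz/\|\mathbb Gz\|$, $\tau=\langle e,h\rangle$ and $h_0=h-\tau e$. For small $s>0$,
$$\langle\mathbb G(z+sh_0),h_0\rangle\ge\rho s(1-\tau^2).$$
For $\rho>0$ this follows from the definition. For $\rho=0$, apply (B3) to $z$ and $z+sh_0+\eta e$, and let $\eta\downarrow0$. Since $\|h-h_0\|=|\tau|$ and $\langle\mathbb Gz,h_0\rangle=0$, (B2) yields
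$$\langle\mathbb G(z+sh)-\mathbb Gz,h\rangle\ge\rho s(1-\tau^2)-2Ls|\tau|\ge s\Big(\rho-3L\frac{|\langle\mathbb Gz,h\rangle|}{\|\mathbb Gz\|}\Big).\tag{3.7}$$

Integrate this along a segment $[b,b']\subset\operatorname{int}\mathbb K$ on which $\mathbb G$ has no zero. We obtain
$$\langle\mathbb Gb'-\mathbb Gb,b'-b\rangle\ge\rho\|b'-b\|^2-3L\|b'-b\|\max_{z\in[b,b']}\frac{|\langle\mathbb Gz,b'-b\rangle|}{\|\mathbb Gz\|}.$$
The same holds for any segment in $\mathbb K$ without zeros, by moving its endpoints toward an interior point and using continuity. Take $b=a(t)$ and $b'=a(t+s)$, divide by $s^2$, and let $s\to0$. As $\|\dot a\|\le1$,
$$\langle\dot g,\dot a\rangle\ge\rho\|\dot a\|^2-3L|\langle g,\dot a\rangle|/\|g\|.$$

Finally, $\dot a=\theta-\dot Q$ gives
$$\langle\dot g,\theta\rangle\ge\langle\dot g,\dot a\rangle-L\|\dot Q\|,\qquad\|\dot a\|^2\ge1-2\|\dot Q\|,$$
$$|\langle g,\dot a\rangle|\le|f|+|\langle W,\theta\rangle|+\|g\|\|\dot Q\|.$$
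Combining these inequalities with $\rho\le L$ proves (3.6). □

We now build a correction that absorbs the terms of (3.6) containing $\dot Q$ and $\langle W,\theta\rangle$. For $p>2$ the curvature of $\partial\mathbb K$ may vanish, so we use a strongly convex approximation of $\mathbb K$ at each scale.

**Lemma 3.5.** *Let $\mathbb K$ be a $(p,1)$-convex body, $\alpha=1/p$ and $\omega(u)=u^\alpha+u$. There are a constant $C_0\ge1$, depending only on $p$, and a map $V:\mathbb H\to\mathbb H$, zero on $\mathbb K$ and locally Lipschitz outside $\mathbb K$, such that*
$$\|Vx-Vy\|\le C_0\,\omega(\|x-y\|)\quad\forall\,x,y\in\mathbb H,\tag{3.8}$$
*and, along every line, wherever $d>0$,*
$$\|\dot Q\|+\frac{|\langle V,\theta\rangle|}{\omega(d)}\le C_0\langle\dot V,\theta\rangle.\tag{3.9}$$

*Proof.* In this proof $C$ denotes constants depending only on $p$.

*The approximating sets.* For $j\ge0$ put $s_j=2^{-j}$ and $\kappa_j=s_j^{1-2\alpha}\le1$. Define
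$$\mathbb K_j=\bigcap_{(a,\nu)}\Big\{x:\langle\nu,x-a\rangle+\frac{\kappa_j}2\|x-a\|^2\le3s_j\Big\},$$
where $a\in\partial\mathbb K$ and $\nu$ is a unit outer normal at $a$. Each set in this intersection is a ball of radius $\kappa_j^{-1}\sqrt{1+6s_j\kappa_j}\le3/\kappa_j$.

Considering $u\le s_j^\alpha$ and $u>s_j^\alpha$ separately shows that $\kappa_ju^2\le u^p+s_j$ for $u\ge0$. If $d(x)\le s_j$ and $u=\|Px-a\|$, then (2.3) gives
$$\langle\nu,x-a\rangle+\frac{\kappa_j}2\|x-a\|^2\le-u^p+s_j+\kappa_ju^2+\kappa_js_j^2\le3s_j.$$
So $x\in\mathbb K_j$. Conversely, for $x\in\mathbb K_j\setminus\mathbb K$, the choice $a=Px$, $\nu=Qx/d(x)$ gives $d(x)\le3s_j$. Writing $d_j$ and $Q_j$ for the maps associated with $\mathbb K_j$, we conclude that
$$d-3s_j\le d_j\le(d-s_j)_+.\tag{3.10}$$

*Definition and continuity of $V$.* Put
$$\psi_*(u)=u^\alpha,\qquad\psi_0(u)=u,\qquad\psi_j(u)=s_j^\alpha\log(1+u/s_j)\quad(j\ge1).$$
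Let $V_*$ and $V_j$ be the maps of Lemma 2.3(iii) for the pairs $(\mathbb K,\psi_*)$ and $(\mathbb K_j,\psi_j)$, and set
$$V=V_*+\sum_{j\ge0}V_j.$$
Each $V_j$ is Lipschitz, and $\dot V_j=0$ almost everywhere on $\{d_j=0\}$. Sums below run over the indices with $d_j>0$. For these indices, (3.10) gives $s_j<d$ and $d/3\le s_j+d_j\le d$.

For $j\ge1$ put $\Lambda_j=1+\log(d/s_j)$. Using $\frac{\log(1+u)}u\le\frac{1+\log(1+u)}{1+u}$, we get
$$\psi_j(d_j)\le s_j^\alpha\Lambda_j,\qquad\frac{\psi_j(d_j)}{d_j}\le\frac{3s_j^\alpha\Lambda_j}d,\qquad\frac{\psi_j(d_j)^2}{\psi_j'(d_j)}\le d\,s_j^\alpha\Lambda_j^2.\tag{3.11}$$
Since the $s_j$ decrease geometrically, $\sum s_j^\alpha\Lambda_j^2\le Cd^\alpha$. The series for $V$ therefore converges. Outside $\mathbb K$ the local Lipschitz constants of its terms are summable, so it may be differentiated termwise, and
$$\|V\|\le C\omega(d),\qquad\|\dot V\|\le C\omega(d)/d.$$

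If $d(x)\le2\|x-y\|$, the first bound gives (3.8). Otherwise $d\ge\|x-y\|$ on $[x,y]$, and the second bound gives (3.8) because $\omega(u)/u$ decreases.

*Proof of (3.9).* Put $E=\langle\dot V,\theta\rangle$. By Lemma 2.3,
$$E\ge\alpha d^{\alpha-1}\langle\dot Q,\theta\rangle+\sum\psi_j'(d_j)\langle\dot Q_j,\theta\rangle,\tag{3.12}$$
and all terms are nonnegative.

If $d\ge4$, then $d_0\ge1$, and Lemma 2.3(ii) gives $E\ge1/4$. Then (3.9) follows from $\|\dot Q\|\le1$ and $\|V\|\le C\omega(d)$.

If $0<d<4$, choose $j\ge1$ with $4s_j\le d<8s_j$. Then $s_j\le d_j\le7s_j$. The $j$th term of (3.12) and Lemma 2.3(ii) give
$$E\ge\frac{s_j^{\alpha-1}}8\cdot\frac{s_j\kappa_j}4\ge\frac{d^{1-\alpha}}{256}.\tag{3.13}$$
The first term of (3.12) gives $E\ge\alpha d^{\alpha-1}\|\dot Q\|^2$. Multiplying the two bounds yields $\|\dot Q\|\le CE$.

Finally, $\langle V,\theta\rangle=d^\alpha\dot d+\sum\psi_j(d_j)\dot d_j$. The Cauchy–Schwarz inequality, Lemma 2.3(i) and (3.11)–(3.13) imply
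$$\langle V,\theta\rangle^2\le\Big(\frac{d^{1+\alpha}}\alpha+\sum\frac{\psi_j(d_j)^2}{\psi_j'(d_j)}\Big)E\le Cd^{1+\alpha}E\le Cd^{2\alpha}E^2.$$
Here the term $j=0$ was bounded by $d^2\le4d^{1+\alpha}$. This proves (3.9). □

**Theorem 3.6.** *Suppose that Assumption 3.1 holds and $\mathbb K$ is $(p,R)$-convex. Then $\mathbb G$ has a quasimonotone extension $\widetilde{\mathbb G}:\mathbb H\to\mathbb H$ with*
$$\|\widetilde{\mathbb G}x-\widetilde{\mathbb G}y\|\le C_pL\big(R^{1-1/p}\|x-y\|^{1/p}+\|x-y\|\big)\quad\forall\,x,y\in\mathbb H,$$
*where $C_p$ depends only on $p$. If $\mathbb G$ is monotone, the extension can be chosen monotone.*

*Proof.* Replacing $\mathbb G$ by $x\mapsto\mathbb G(Rx)/(LR)$ on $\mathbb K/R$, we may assume $L=R=1$. In Construction 3.2 take
$$W=6C_0V,\qquad w=(3C_0+1)\,\omega(d).$$
By (3.8) we may take $\Gamma=2C_0$, and (3.5) gives the continuity estimate. By (3.6) and (3.9),
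$$\dot f\ge-3|f|/\|g\|\qquad\text{wherever }d>0\text{ and }\|g\|\ge3C_0\,\omega(d).\tag{3.14}$$

*Claim.* Let $x\in\Omega$, $T>0$ and $f(0)>0$. If $d(x_t)$ is nonincreasing on $[0,T]$ and positive on $[0,T)$, then $f(T)>0$.

For $t<T$, the vector $\nu=Qx_t/d(x_t)$ is a unit outer normal at $a(t)$, and $\langle\nu,\theta\rangle=\dot d\le0$. By (2.3),
$$\|a(t)-a(0)\|^p\le\langle\nu,a(t)-a(0)\rangle=t\langle\nu,\theta\rangle-d(x_t)+\langle\nu,Qx\rangle\le d(x).$$
Hence
$$\|g(t)\|\ge\|g(0)\|-d(x)^\alpha\ge3C_0\,\omega(d(x))\ge3C_0\,\omega(d(x_t)).$$
So (3.14) gives $\dot f\ge-\lambda|f|$ on $[0,T)$ for a constant $\lambda$. By Gronwall's inequality and continuity, $f(T)\ge f(0)e^{-\lambda T}>0$. This proves the claim.

Suppose now that $x$ and $y=x_\ell$ lie in $\Omega$ and $f(0)>0>f(\ell)$. Let $[t_1,t_2]$ be the set of minimizers of the convex function $d(x_t)$ on $[0,\ell]$. Then $f(t_1)>0$, either because $t_1=0$ or by the claim. The same argument from $y$ in the direction $-\theta$ gives $f(t_2)<0$. In particular $t_1<t_2$.

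If the minimum is zero, the points $x_{t_1},x_{t_2}\in\mathbb K$ contradict (B3). If it is positive, the claim with $T=t_2$ gives $f(t_2)>0$, again a contradiction. So $F$ is quasimonotone on $\Omega$, and Lemma 3.3 applies.

If $\mathbb G$ is monotone, use $F$ itself as the extension. Then $\langle\dot g,\dot a\rangle\ge0$, so outside $\mathbb K$ we have $\dot f\ge6C_0\langle\dot V,\theta\rangle-\|\dot Q\|\ge0$. The continuous function $f$ is also nondecreasing on the interval where $x_t\in\mathbb K$. It is therefore nondecreasing on every line, and $F$ is monotone. □

Under strong pseudomonotonicity, the term $\rho$ in (3.6) takes the place of curvature.

**Theorem 3.7.** *Suppose that Assumption 3.1 holds and $\mathbb G$ is $\rho$-strongly pseudomonotone on $\mathbb K$, with $0<\rho\le L$. Then $\mathbb G$ has a quasimonotone extension to $\mathbb H$ with Lipschitz constant at most $600L^2/\rho$.*

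*Proof.* In Construction 3.2 take $W=MQ$ and $w=Bd$, where
$$M=41L^2/\rho,\qquad B=500L^2/\rho.$$
The Lipschitz bound follows from (3.5) with $\Gamma=M/B$. Wherever $g\ne0$ and $Md\le\|g\|$, Lemmas 2.3(i) and 3.4 give
$$\dot f\ge\rho+M\|\dot Q\|^2-9L\|\dot Q\|-\frac{3L|f|}{\|g\|}\ge\frac\rho2-\frac{3L|f|}{\|g\|}.\tag{3.15}$$

Suppose that $x$ and $y=x_\ell$ lie in $\Omega$ and $f(0)>0>f(\ell)$. Put $m=\|g(0)\|$ and $m'=\|g(\ell)\|$; both are positive. For $0\le t\le\min\{\ell,m/(2L)\}$ we have $m/2\le\|g(t)\|\le3m/2$. Convexity of $d$ and $m'\le m+L\ell$ give
$$Bd(x_t)\le(1-t/\ell)m+(t/\ell)m'\le m+Lt\le3\|g(t)\|.$$
Since $3M\le B$, inequality (3.15) holds on this interval, and so
$$f(t)>\frac{\rho m}{12L}\big(1-e^{-6Lt/m}\big)\ge0.$$
As $f(\ell)<0$, we must have $\ell>m/(2L)$. At $t_1=m/(6L)<\ell/3$ we obtain
$$f(t_1)\ge\frac{\rho m}{20L}\ge\frac\rho{30L}\|g(t_1)\|.$$
Symmetrically, $\ell>m'/(2L)$, and we put $t_2=\ell-m'/(6L)>2\ell/3$.

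It follows that $d\le2L\ell/B$ on the whole segment. If $d(x_{t_1})>0$, convexity gives $\dot d(t_1)\le3L/B$. In every case, therefore,
$$M\langle Qx_{t_1},\theta\rangle\le\frac{3L}B\|g(t_1)\|,\qquad\Big\|\frac{a(t_2)-a(t_1)}{t_2-t_1}-\theta\Big\|\le\frac{12L}B.$$
Consequently
$$\langle g(t_1),a(t_2)-a(t_1)\rangle\ge(t_2-t_1)\|g(t_1)\|\Big(\frac\rho{30L}-\frac{15L}B\Big)>0.$$
By symmetry, $\langle g(t_2),a(t_1)-a(t_2)\rangle>0$. This contradicts (B3). So $F$ is quasimonotone on $\Omega$, and Lemma 3.3 completes the proof. □

**Theorem 3.8.** *Suppose that Assumption 3.1 holds, $\mathbb K$ is $(2,R)$-convex and $\inf_{\mathbb K}\|\mathbb G\|>0$. Suppose also that $\mathbb G$ is the restriction of a differentiable map $A:\mathbb H\to\mathbb H$ whose derivative is Lipschitz on bounded sets. Then $\mathbb G$ has a Lipschitz quasimonotone extension to $\mathbb H$.*

*Proof.* By (3.7) and continuity,
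$$\langle A'(z)\theta,\theta\rangle\ge-3L|\langle Az,\theta\rangle|/\|Az\|\quad\forall\,z\in\mathbb K.$$
Put $F=A+MQ$, with $M>0$, and $f(t)=\langle Fx_t,\theta\rangle$. Compare $A$ and $A'$ at $x_t$ and at $Px_t$. On $\{d\le1\}$ this gives
$$\dot f\ge M\langle\dot Q,\theta\rangle-C\big(|f|+d+Md\|\dot Q\|\big),$$
with $C\ge1$ independent of $M$. Lemma 2.3 gives $\langle\dot Q,\theta\rangle\ge\frac12\|\dot Q\|^2+d/(R+2)$. Since $Cd\|\dot Q\|\le\frac12\|\dot Q\|^2+\frac12C^2d^2$,
$$\dot f\ge-C|f|+d\Big(\frac M{R+2}-\frac{MC^2d}2-C\Big).$$

Choose $\sigma=C^{-2}(R+2)^{-1}$ and $M=2C(R+2)$. Then $\dot f\ge-C|f|$ on the bounded convex set $\{d\le\sigma\}$, so $F$ is quasimonotone there. The required extension is $(1-d/\sigma)_+F$. □

### 3.2. Sharpness

Let $e_1,e_2,e_3$ be orthonormal, and in this subsection write $x_i=\langle x,e_i\rangle$. For $0\le\varepsilon\le1/80$, define on the half-space $\{x_2\ge0\}$
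$$\mathbb G_\varepsilon x=\max\{-x_2,\min\{x_1,x_2\}\}\,e_1-(|x_1|-x_2)_+\,e_2+e_3+\varepsilon x.$$
The first two components of $\mathbb G_0$ form the saddle operator of the Huber function of $x_1$ with threshold $x_2$. They equal
$$(x_1,0)\ \text{ if }|x_1|\le x_2,\qquad(\pm x_2,\ x_2\mp x_1)\ \text{ if }\pm x_1\ge x_2.$$
These linear pieces fit together continuously, and each is monotone with norm at most $\sqrt3$. Hence $\mathbb G_\varepsilon$ is monotone and $2$-Lipschitz. It is $\varepsilon$-strongly pseudomonotone for $\varepsilon>0$, and $\|\mathbb G_0x\|\ge1$.

**Lemma 3.9.** *Let $0<r\le1$, $0<s\le r/20$, $0\le t\le s$ and $4\varepsilon r\le s$. Suppose that $\mathbb K\subset\{x_2\ge0\}$ contains $0$ and $a^\pm=\pm re_1+te_2$. Then $z=-se_2-\frac{rs}2e_3$ satisfies $\|z\|\le2s$, and every quasimonotone extension $\widetilde{\mathbb G}$ of $\mathbb G_\varepsilon|_{\mathbb K}$ satisfies*
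$$\|\widetilde{\mathbb G}z-\widetilde{\mathbb G}0\|\ge r/5.$$

*Proof.* A direct computation gives
$$\langle\mathbb G_\varepsilon a^\pm,z-a^\pm\rangle=\frac{rs}2-(1+\varepsilon)t(s+t)-\varepsilon r^2\ge rs\Big(\frac12-\frac15-\frac14\Big)>0.$$
So $\langle\widetilde{\mathbb G}z,z-a^\pm\rangle\ge0$ for both signs. Averaging gives $\langle\widetilde{\mathbb G}z,z-te_2\rangle\ge0$. Since $\widetilde{\mathbb G}0=e_3$,
$$\langle\widetilde{\mathbb G}z-\widetilde{\mathbb G}0,z-te_2\rangle\ge rs/2.$$
The conclusion follows from $\|z-te_2\|\le5s/2$. □

**Theorem 3.10.** *Let $\dim\mathbb H\ge3$. In each of cases* (i)–(iii) *there is a Lipschitz monotone operator without zeros on $\mathbb K$ with the stated property.*

(i) *If $\mathbb K$ is any convex body, no quasimonotone extension is locally Hölder of any order greater than $1/2$.*

(ii) *For each $p\ge2$ and a suitable $(p,R)$-convex body $\mathbb K$, no quasimonotone extension is locally Hölder of any order greater than $1/p$.*

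(iii) *If $\mathbb K$ is a convex body whose boundary contains a nondegenerate segment, no quasimonotone extension is continuous.*

*Moreover, let $\mathbb K$ be as in* (iii) *and $0<\rho\le L/160$. Then there is an $L$-Lipschitz, $\rho$-strongly pseudomonotone operator on $\mathbb K$ all of whose quasimonotone extensions have Lipschitz constant at least $L^2/(160\rho)$.*

*Proof.* In (i)–(iii) we use $\mathbb G_0$ in suitable coordinates.

(i) Apply Lemma 2.4 to $\mathbb H\setminus\operatorname{int}\mathbb K$. It yields a closed ball in $\mathbb K$, of some radius $\sigma>0$, that touches $\partial\mathbb K$. Place the origin at a point of contact and the centre at $\sigma e_2$. A supporting hyperplane of $\mathbb K$ at $0$ also supports the ball, so $\mathbb K\subset\{x_2\ge0\}$.

For small $r$, Lemma 3.9 applies with $t=s=r^2/\sigma$. Every quasimonotone extension thus changes by at least $r/5$ within distance $2r^2/\sigma$ of the origin.

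(ii) Let $\mathbb K=\{\phi\le0\}$, where $\phi(x)=\|x\|^p-x_2$. This convex body lies in the unit ball and in $\{x_2\ge0\}$, and $\|\nabla\phi\|\le p+1$ on it. The standard uniform convexity inequality for $\|\cdot\|^p$ reads
$$\phi(b)\ge\phi(a)+\langle\nabla\phi(a),b-a\rangle+2^{2-p}\|b-a\|^p.$$
Taking $a\in\partial\mathbb K$ and $b\in\mathbb K$ gives (2.3) with $R^{1-p}=2^{2-p}/(p+1)$. For small $r$, Lemma 3.9 applies with $t=s=(2r)^p$.

(iii) Place the origin at the midpoint of the segment and $e_1$ along it. A supporting hyperplane at $0$ contains the segment, so we may choose $e_2$ with $\mathbb K\subset\{x_2\ge0\}$. Apply Lemma 3.9 with $t=0$, a fixed small $r$, and $s\downarrow0$.

For the last assertion, keep these coordinates and take $\frac L2\mathbb G_\varepsilon$ with $\varepsilon=2\rho/L$. Lemma 3.9 with $t=0$ and $s=4\varepsilon r$ bounds the Lipschitz constant below by
$$\frac L2\cdot\frac{r/5}{8\varepsilon r}=\frac{L^2}{160\rho}.\qquad\square$$

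## 4. EXAMPLES

**Example 4.1.** The obstruction already occurs in convex programming. Consider minimizing $x_3$ subject to $x_1^2\le x_3$, with multiplier $x_2\ge0$. The Karush–Kuhn–Tucker operator is
$$\mathbb G(x_1,x_2,x_3)=(2x_1x_2,\ x_3-x_1^2,\ 1-x_2).$$
The symmetric part of its Jacobian is $\operatorname{diag}(2x_2,0,0)$. So $\mathbb G$ is monotone, Lipschitz and free of zeros on $\mathbb K=[-1,1]\times[0,\frac12]\times[-1,1]$.

Let $a^\pm=(\pm1,0,0)$ and $z=-s(0,2,1)$ with $s>0$. Then $\langle\mathbb Ga^\pm,z-a^\pm\rangle=s>0$. Averaging as in Lemma 3.9, every quasimonotone extension satisfies
$$\langle\widetilde{\mathbb G}z,(0,2,1)\rangle\le0,\qquad\text{whereas}\qquad\langle\mathbb G0,(0,2,1)\rangle=1.$$
No such extension is continuous at $0$. Thus the $(2,R)$-convexity in Theorem 3.8 cannot be dropped, even for quadratic operators.

**Example 4.2.** The second test problem of [1] has $\mathbb K=[0,1]^m$ and
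$$(\mathbb Gv)_i=v_{i-1}^2+v_i^2+v_{i-1}v_i+v_iv_{i+1}-2v_{i-1}+4v_i+v_{i+1}-1,$$
with $v_0=v_{m+1}=0$. On $\mathbb R^m$ this formula is neither Lipschitz nor quasimonotone, since $\langle\mathbb G(te_1),e_1\rangle=t^2+4t-1$.

On the cube, the symmetric part of the Jacobian is tridiagonal. Its diagonal entries are at least $4$, and its off-diagonal entries $(3v_i+v_{i+1}-1)/2$ have modulus at most $3/2$. The absolute row and column sums of the Jacobian are at most $12$. Theorem 3.7 therefore applies with $\rho=1$ and $L=12$, for every $m$. So this test problem can be made to satisfy (A2) and (A4), while the similar-looking Example 4.1 cannot.

## 5. APPLICATION TO THE GOLDEN RATIO METHOD

Under the hypotheses of Theorem 3.7 or 3.8, conditions (A2) and (A4) of [1] can be arranged without changing $\mathbb Z$ or $\mathbb Z_{\mathbb D}$. By Theorem 3.10, in general they exclude even some monotone problems.

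On a convex body this restriction can be avoided. The operator $\mathbb G\circ P$ satisfies (A2). In [1], quasimonotonicity outside $\mathbb K$ is used only in Case 2 of the proof of Lemma 3.5. The following small variation of that argument stays inside $\mathbb K$.

**Proposition 5.1.** *Suppose that Assumption 3.1 holds. Let $u_k\in\mathbb K$ converge weakly to $u$. If $\liminf_k\|\mathbb Gu_k\|>0$ and $\liminf_k\langle\mathbb Gu_k,y-u_k\rangle\ge0$ for every $y\in\mathbb K$, then $u\in\mathbb Z_{\mathbb D}$.*

*Proof.* Fix $y\in\operatorname{int}\mathbb K$ and a small $\eta>0$. For large $k$, the point $y_k=y+\eta\,\mathbb Gu_k/\|\mathbb Gu_k\|$ lies in $\mathbb K$ and satisfies $\langle\mathbb Gu_k,y_k-u_k\rangle>0$. By (B3), $\langle\mathbb Gy_k,y_k-u_k\rangle\ge0$. Then (B2) gives
$$\langle\mathbb Gy,y-u_k\rangle\ge-\eta\big(\|\mathbb Gy\|+L\|y_k-u_k\|\big).$$
The sequence $\{u_k\}$ is bounded. Letting $k\to\infty$ and then $\eta\downarrow0$ gives $\langle\mathbb Gy,y-u\rangle\ge0$. By continuity this holds for all $y\in\mathbb K$. □

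## 6. CONCLUSION

In dimension at least three, assuming Lipschitz continuity and quasimonotonicity on the whole space is strictly stronger than assuming them on a convex body, even if the operator may be redefined outside the body. Over the class of $(p,R)$-convex bodies, the best Hölder exponent of a quasimonotone extension is exactly $1/p$. For strongly pseudomonotone operators on general convex bodies, the best Lipschitz constant has order $L^2/\rho$. Our lower bounds do not cover dimension two. We also do not decide whether strict convexity alone guarantees a continuous quasimonotone extension.

## REFERENCES

[1] Abass, H. A.; Ofem, A. E.; Aphane, M. Efficient step size rule and golden ratio technique for solving quasimonotone variational inequalities. *Carpathian J. Math.* **42** (2026), no. 4, 755–772.

[2] Azagra, D.; Mudarra, C. Smooth convex extensions of convex functions. *Calc. Var. Partial Differential Equations* **58** (2019), Article 84.

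[3] Censor, Y.; Gibali, A.; Reich, S. The subgradient extragradient method for solving variational inequalities in Hilbert space. *J. Optim. Theory Appl.* **148** (2011), 318–335.

[4] De Bernardi, C. A.; Veselý, L. On extension of uniformly continuous quasiconvex functions. *Proc. Amer. Math. Soc.* **151** (2023), 1705–1716.

[5] De Bernardi, C. A.; Veselý, L. Extending quasiconvex functions from uniformly convex sets. Preprint (2026), arXiv:2603.05206.

[6] Debrunner, H.; Flor, P. Ein Erweiterungssatz für monotone Mengen. *Arch. Math.* **15** (1964), 445–447.

[7] Karamardian, S.; Schaible, S.; Crouzeix, J.-P. Characterizations of generalized monotone maps. *J. Optim. Theory Appl.* **76** (1993), 399–413.

[8] Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* **22** (1934), 77–108.

[9] Liu, H.; Yang, J. Weak convergence of iterative methods for solving quasimonotone variational inequalities. *Comput. Optim. Appl.* **77** (2020), 491–508.

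[10] Minty, G. J. Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** (1962), 341–346.

[11] Robinson, S. M. Normal maps induced by linear transformations. *Math. Oper. Res.* **17** (1992), 691–714.

[12] Ryu, E. K.; Taylor, A. B.; Bergeling, C.; Giselsson, P. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* **30** (2020), 2251–2271.

[13] Stechkin, S. B. Approximation properties of sets in normed linear spaces. *Rev. Math. Pures Appl.* **8** (1963), 5–18.

[14] Tseng, P. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.* **38** (2000), 431–446.

[15] Vial, J.-P. Strong convexity of sets and functions. *J. Math. Econom.* **9** (1982), 187–205.

[16] Zhao, Y.-B.; Li, D. Monotonicity of fixed point and normal mappings associated with variational inequality and its application. *SIAM J. Optim.* **11** (2001), 962–973.
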